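\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\FR}{\mathrm{FR}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Delay and Exponential Acceleration of Wasserstein--Fisher--Rao Gradient Flows Relative to Their Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein--Fisher--Rao (WFR) gradient flow adds birth--death dynamics to Langevin diffusion. It has been stated that this flow is at all times at least as close to the target, in Kullback--Leibler (KL) divergence, as each of its two components. We show that this is false and determine what holds instead. There are Gaussian targets for which both components converge arbitrarily fast while the WFR flow stays far away for arbitrarily long. Nevertheless, for every target and every initial distribution of finite KL, the statement is true after averaging in time, and the WFR flow at time $t$ competes with the Langevin diffusion at times of order $e^t$. In particular, if Langevin reaches accuracy $\eps$ at time $s$, then WFR reaches accuracy $2\eps$ by time $\log(1+s\,\KL(\mu_0\|\pi)/\eps)$. No convexity, functional inequality or lower bound on the initial density is needed. The underlying comparison inequality has explicit constants, which we show to be optimal. The same method bounds the symmetrised KL and shows that no splitting scheme gains more than a logarithmic amount of time on the exact flow.
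\end{abstract}

\section{Introduction}

Many algorithms for sampling from a density $\pi(x)\propto e^{-V_\pi(x)}$ on $\real^d$ are discretisations of a gradient flow of the Kullback--Leibler (KL) divergence from $\pi$. The Wasserstein geometry gives the law of the Langevin diffusion, or W flow \cite{JKO}. This flow moves mass locally and can be very slow when $\pi$ has several modes or heavy tails.

The Fisher--Rao geometry gives birth--death dynamics, or the FR flow, which is a continuous-time form of tempering and of entropic mirror descent \cite{CCK,DP}. Its rate of convergence does not see energy barriers \cite{LLN,LSW,CHHRS}. However, it can only reweight mass that is already present.

The Wasserstein--Fisher--Rao (WFR) flow \cite{LMS,LLN} runs the two mechanisms simultaneously. Write $\mu_t$, $\mu_t^\W$ and $\mu_t^\FR$ for the three flows started from the same $\mu_0$. In their study of log-concavity along the WFR flow, Crucinio and Pathiraja \cite[Section 2]{CP} observe that the WFR dissipation is the sum of the other two, and state that
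\begin{align}\label{eq:claim}
\KL(\mu_t\|\pi)\le\min\big\{\KL(\mu_t^\FR\|\pi),\ \KL(\mu_t^\W\|\pi)\big\};
\end{align}
see also \cite[Eq.~(2.3)]{CPsmc}. The dissipation identity compares three vector fields at one distribution, whereas \eqref{eq:claim} compares three trajectories, which separate immediately. This raises a question that does not seem to have been studied: \emph{what does the performance of the W flow, or of the FR flow, on a given problem imply about the performance of the WFR flow on the same problem?}

It turns out that \eqref{eq:claim} is too optimistic in one respect and far too pessimistic in another. The correct statement, valid for all targets and all $0\le r\le t$ with $t>0$, is
\begin{align}\label{eq:main}
\KL(\mu_t\|\pi)\le\frac{e^r-1}{e^t-1}\,\KL(\mu_0\|\pi)+\frac{e^t-e^r}{e^t-1}\,\min\big\{\KL(\mu_r^\FR\|\pi),\ \KL(\mu_{S(r)}^\W\|\pi)\big\},
\end{align}
where
\begin{align}\label{eq:S}
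S(r):=\int_0^r\big(e^{u/2}+\sqrt{e^u-1}\big)^2du,\qquad e^r-1\le S(r)\le4(e^r-1).
\end{align}
The first term of \eqref{eq:main} is a delay that cannot be avoided. In exchange, the W flow is evaluated at an exponentially later time.

The paper establishes the following.
\begin{itemize}
\item We prove \eqref{eq:main} and a time-averaged version of \eqref{eq:claim}. As a result, the convergence time of the WFR flow is at most logarithmic in that of the W flow, problem by problem (Section~\ref{sec:comparison}).
\item We show that \eqref{eq:claim} fails under the assumptions of \cite{CP} (Section~\ref{sec:flows}), that it can fail arbitrarily badly for both components at once, and that the coefficients and the function $S$ in \eqref{eq:main} are optimal (Section~\ref{sec:sharp}).
\item We obtain similar comparisons for the mass of sets, for the symmetrised KL, and with respect to every splitting scheme (Section~\ref{sec:jeffreys}).
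\end{itemize}

\textbf{Notation.}
Measures are identified with their Lebesgue densities. The relative Fisher information is $\cI(\nu\|\pi)=\int|\nabla\log(\nu/\pi)|^2d\nu$ and the symmetrised KL is $J(\nu,\pi)=\KL(\nu\|\pi)+\KL(\pi\|\nu)$. We set $h_0=\mu_0/\pi$ and
\[
k_0=\KL(\mu_0\|\pi),\qquad k(t)=\KL(\mu_t\|\pi),\qquad k_\W(t)=\KL(\mu^\W_t\|\pi),\qquad k_\FR(t)=\KL(\mu^\FR_t\|\pi).
\]
The self-adjoint operator associated with the form $\int|\nabla f|^2d\pi$ is $\cL=\Delta-\nabla V_\pi\cdot\nabla$, and $P_t=e^{t\cL}$ is its Markov semigroup. A probability measure $\nu$ is called \emph{regular} if $\log(\nu/\pi)$ is bounded.

\section{The Wasserstein--Fisher--Rao flow and its components}\label{sec:flows}

The WFR gradient flow of $\KL(\cdot\|\pi)$ is the equation \cite[Theorem 3.1]{LLN}
\begin{align}\label{eq:wfr}
\partial_t\mu_t=\nabla\cdot\Big(\mu_t\nabla\log\frac{\mu_t}{\pi}\Big)-\mu_t\Big(\log\frac{\mu_t}{\pi}-\KL(\mu_t\|\pi)\Big).
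\end{align}
Keeping only the first term gives $\mu_t^\W=(P_th_0)\pi$, and keeping only the second gives $\mu_t^\FR\propto h_0^{e^{-t}}\pi$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
$V_\pi\in C^1(\real^d)$, $\int e^{-V_\pi}dx<\infty$ and $k_0<\infty$.
\end{assumption}

In particular, $\mu_0$ may have compact support and may miss most of the modes of $\pi$. To work in this generality we remove the normalisation from \eqref{eq:wfr} and consider
\begin{align}\label{eq:g}
\partial_tg_t=\cL g_t+\eta(g_t),\qquad \eta(y):=-y\log y.
\end{align}
Let $g\ge0$ be continuous in time with values in $L^1(\pi)$ and satisfy $g_t=P_tg_0+\int_0^tP_{t-u}\phi_u\,du$, where $\phi$ and $\eta(g)$ are $dt\otimes\pi$-integrable on bounded time intervals. We call $g$ a \emph{solution} if $\phi=\eta(g)$ and a \emph{supersolution} if $\phi\ge\eta(g)$. With $\cL=\Delta$, equation \eqref{eq:g} is known as the log-Laplace equation of the superprocess with Neveu's branching mechanism \cite{FS}. The facts we need are proved in Appendix~\ref{app:wellposed}.

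\begin{lemma}[The unnormalised flow]\label{lem:basic}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $g_0\ge0$ and $\eta(g_0)\in L^1(\pi)$, then \eqref{eq:g} has a unique solution $U_tg_0$. It lies below every supersolution that starts above $g_0$. The map $U_t$ is order preserving and subadditive, and $U_t(cg_0)=c^{e^{-t}}U_tg_0$ for $c>0$.
\item Let $g_t=U_th_0$ and $Z_t=\int g_t\,d\pi$. Then $\mu_t=g_t\pi/Z_t$ is the solution of \eqref{eq:wfr}, the function $k$ is non-increasing, and
\begin{align}\label{eq:F}
F(t):=\int_0^te^uk(u)\,du=-e^t\log Z_t .
\end{align}
Likewise $k_\W$ and $k_\FR$ are non-increasing, and $F^\FR(t):=\int_0^te^uk_\FR(u)\,du=-e^t\log\int h_0^{e^{-t}}d\pi$.
\item There is a sequence of regular initial distributions along which, at each $t\ge0$, the three flows converge in total variation to those started from $\mu_0$, and their KL divergences from $\pi$ converge.
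\end{enumerate}
\end{lemma}

The known quantitative guarantees for \eqref{eq:wfr} use a log-Sobolev inequality for $\pi$, a lower bound on $\mu_0/\pi$, or both. Under the first, the WFR flow inherits the log-Sobolev rate of the W flow \cite[Theorem 3.2]{LLN}. Under the second, it converges at a rate independent of $V_\pi$ \cite{LLN,LSW}. These are combined in \cite[Remark 2.6]{LSW}, which takes the minimum of two upper bounds and does not assert \eqref{eq:claim}. For $\alpha_\pi$-strongly log-concave targets, under further curvature conditions on $\pi$ and $\mu_0$, \cite[Proposition 1]{CP} gives $J(\mu_t,\pi)\le e^{-(1+\alpha_\pi)t}J(\mu_0,\pi)$. The recent result \cite[Theorem 3.5]{DHS} needs no structural assumption, but it concerns the implicit scheme with a fixed step, and its rate degenerates as the step tends to zero.

We can test \eqref{eq:claim} on Gaussians, for which the flow is explicit \cite{LMTZ,CPsplit}. Let $\pi=\cN(0,\Lambda^{-1})$ with $\Lambda=\mathrm{diag}(\lambda_i)$. We always describe such a target in the standardised coordinates $y=\Lambda^{1/2}x$, in which $\pi=\cN(0,I)$ and $\cL=\sum_i\lambda_i(\partial_i^2-y_i\partial_i)$, and we call $\lambda_i$ the \emph{speed} of the $i$th coordinate. Then $\mu_t=\cN(m_t,I+E_t)$ solves \eqref{eq:wfr} when $\dot m=-(\Lambda+I+E)m$ and $\dot E=-\Lambda E-E\Lambda-E-E^2$. Differentiation confirms that
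\begin{align}\label{eq:gauss}
m_t=e^{-(\Lambda+I)t}A_t^{-1}m_0,\qquad E_t=e^{-(\Lambda+I)t}A_t^{-1}E_0e^{-\Lambda t},\qquad A_t=I+E_0\,\mathrm{diag}(d_i(t)),
\end{align}
where $d_i(t)=(1-e^{-(2\lambda_i+1)t})/(2\lambda_i+1)$.

\begin{example}[Birth--death can lower the rate of convergence]\label{ex:gauss}
In dimension two, take $m_0=(0,1)^\top$ and $E_0=\frac12\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The first entry of $A_t^{-1}m_0$ is $-\frac12d_2/(1-d_1d_2/4)$. Since $k(t)\ge|m_t|^2/2$,
\[
k(t)\ge\tfrac18\,d_2(t)^2e^{-2(\lambda_1+1)t},\qquad\text{whereas}\qquad k_\W(t)=\tfrac12e^{-2\lambda_2t}-\tfrac12\log\big(1-\tfrac14e^{-2(\lambda_1+\lambda_2)t}\big).
\]
For $(\lambda_1,\lambda_2)=(3,5)$ the ratio $k(t)/k_\W(t)$ therefore grows at least like $e^{2t}$. Reweighting acts through the covariance, and so passes part of the error from the fast coordinate to the slow one. This pair satisfies all hypotheses of \cite[Theorem 1]{CP}: in the notation of that paper one can take $\delta=1/4$, and $\alpha_h=15/2>L_\pi=5$.
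\end{example}

\section{Comparison with the Wasserstein and Fisher--Rao flows}\label{sec:comparison}

Our tool is a version of the three-point inequality of mirror descent, which has been used for FR and WFR dynamics in, for example, \cite{Chizat,CCK} and \cite[Proposition 3.1]{CPsmc}. Here we let the comparator follow the W flow at a speed of our choosing. Charging a moving reference curve for its kinetic energy is familiar from the analysis of annealed Langevin dynamics \cite{GTC}. What birth--death adds is that this cost is discounted exponentially, so that it is cheap to run the comparator very fast at early times.

\begin{lemma}[Moving comparator]\label{lem:three}
Let $\mu_0$ and $\rho$ be regular, and let $\sigma$ be a $C^1$ function with $\sigma(0)=0$ and $\sigma'>0$. Let $\nu_u$ be the W flow started from $\rho$ and evaluated at time $\sigma(u)$. Then
\begin{align}\label{eq:three}
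e^t\,\KL(\nu_t\|\mu_t)+F(t)\le\KL(\rho\|\mu_0)+\int_0^te^u\Big[\KL(\nu_u\|\pi)+\frac{(\sigma'(u)-1)^2}{4}\,\cI(\nu_u\|\pi)\Big]du .
\end{align}
\end{lemma}

\begin{proof}
Put $f=\nu_u/\pi$, $h=\mu_u/\pi$, $\xi=\nabla\log(f/h)$ and $D(u)=\KL(\nu_u\|\mu_u)$. We have $\partial_uf=\sigma'\cL f$ and $\partial_uh=\cL h-h\log h+k(u)h$, so
\[
D'=\sigma'\int\log\frac fh\,\cL f\,d\pi-\int\frac fh\,\cL h\,d\pi+\int f\log h\,d\pi-k(u).
\]
The third term equals $\KL(\nu_u\|\pi)-D$. Integrating by parts and using $\nabla\log h=\nabla\log f-\xi$, the first two terms add up to
\[
-\int\big(|\xi|^2+(\sigma'-1)\,\xi\cdot\nabla\log f\big)\,d\nu_u\le\frac{(\sigma'-1)^2}{4}\,\cI(\nu_u\|\pi).
\]
Multiply by $e^u$ and integrate over $[0,t]$.
\end{proof}

\begin{theorem}[Comparison of trajectories]\label{thm:main}
Under Assumption~\ref{ass}, the following hold for every $t>0$.
\begin{enumerate}[label=(\roman*)]
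\item \textbf{On average:}
\[
\int_0^te^uk(u)\,du\le\min\Big\{\int_0^te^uk_\FR(u)\,du,\ \int_0^te^uk_\W(u)\,du\Big\}.
\]
\item \textbf{At a fixed time:} for $0\le r\le t$, with $\vartheta=(e^r-1)/(e^t-1)$ and $S$ as in \eqref{eq:S},
\[
k(t)\le\vartheta\,k_0+(1-\vartheta)\min\big\{k_\FR(r),\ k_\W(S(r))\big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}(iii) and dominated convergence we may assume that $\mu_0$ is regular.

(i) The W bound is \eqref{eq:three} with $\rho=\mu_0$ and $\sigma(u)=u$. For the FR bound take $\rho=\mu_t^\FR$ and $\sigma(u)=u$. Since $\KL(\nu_u\|\pi)\le\KL(\rho\|\pi)$,
\[
F(t)\le\KL(\rho\|\mu_0)+(e^t-1)\KL(\rho\|\pi)=\int\Big(e^t\log\frac\rho\pi-\log h_0\Big)d\rho=-e^t\log\int h_0^{e^{-t}}d\pi=F^\FR(t).
\]

(ii) As $k$ is non-increasing, $(e^t-1)k(t)\le F(t)$. The FR bound follows from (i), because $F^\FR(t)\le(e^r-1)k_0+(e^t-e^r)k_\FR(r)$.

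For the W bound, note that $\sqrt{S'(u)}+1/\sqrt{S'(u)}=2e^{u/2}$ and $S'(0)=1$. Define
\begin{align}\label{eq:sigma}
\sigma(u)=S(r)-S(r-u)\quad(u\le r),\qquad\sigma(u)=S(r)+u-r\quad(u\ge r).
\end{align}
On $[0,r]$ the speed $z=\sigma'(u)$ satisfies
\begin{align}\label{eq:z}
\frac{(z+1)^2}{4z}=e^{r-u},\qquad\text{equivalently}\qquad\frac{(z-1)^2}{4z}=e^{r-u}-1.
\end{align}
Apply Lemma~\ref{lem:three} with $\rho=\mu_0$. The function $\kappa(u)=k_\W(\sigma(u))$ satisfies $\kappa'=-z\,\cI(\nu_u\|\pi)$. Hence on $[0,r]$ the integrand in \eqref{eq:three} is an exact derivative,
\[
e^u\kappa-(e^r-e^u)\kappa'=\frac{d}{du}\big[(e^u-e^r)\kappa\big],
\]
and its integral is $(e^r-1)k_0$. On $[r,t]$ the integrand is at most $e^uk_\W(S(r))$. Thus $F(t)\le(e^r-1)k_0+(e^t-e^r)k_\W(S(r))$.
\end{proof}

Let $T(\eps)=\inf\{t:k(t)\le\eps\}$, and define $T_\W(\eps)$ and $T_\FR(\eps)$ in the same way.

\begin{corollary}[Exponential acceleration]\label{cor:time}
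For all $s\ge0$ and $t>0$,
\begin{align}\label{eq:simple}
k(t)\le k_\W(s)+\frac{s}{e^t-1}\,k_0 .
\end{align}
Moreover, for $0<\eps\le k_0$,
\begin{align}\label{eq:time}
T(2\eps)\le\log\Big(1+\frac{k_0}{\eps}\,\min\big\{T_\W(\eps),\ e^{T_\FR(\eps)}-1\big\}\Big).
\end{align}
\end{corollary}

\begin{proof}
Inequality \eqref{eq:simple} is trivial if $s\ge e^t-1$. Otherwise apply Theorem~\ref{thm:main}(ii) with $r=\log(1+s)$, for which $S(r)\ge s$. The same argument gives \eqref{eq:simple} with $k_\FR(\log(1+s))$ in place of $k_\W(s)$. For \eqref{eq:time}, take any $s$ larger than the minimum and $t=\log(1+sk_0/\eps)$.
\end{proof}

\begin{example}[Polynomial rates become exponential]
Suppose $k_\W(s)\le As^{-\beta}$ for all $s>0$, with $A,\beta>0$. Balancing the two terms in \eqref{eq:simple} gives
\[
k(t)\le2A^{1/(1+\beta)}\Big(\frac{k_0}{e^t-1}\Big)^{\beta/(1+\beta)}.
\]
If $V_\pi$ is merely convex and $\mu_0$ has a finite second moment, then $k_\W(s)\le W_2^2(\mu_0,\pi)/(2s)$, where $W_2$ is the Wasserstein distance \cite[Chapters 4 and 11]{AGS}. Hence $k(t)\le W_2(\mu_0,\pi)\sqrt{2k_0/(e^t-1)}$ for every log-concave target.
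\end{example}

\begin{remark}
The main results of \cite{CP} do not use \eqref{eq:claim}, and the rate deduced from it in \cite[Section 2]{CP} remains valid. Its log-Sobolev part follows from the dissipation identity. For its FR part, Theorem~\ref{thm:main}(i) and Jensen's inequality give $(e^t-1)k(t)\le F^\FR(t)\le\KL(\pi\|\mu_0)$. Adding $k(t)\le k_0$ yields $k(t)\le e^{-t}J(\mu_0,\pi)$, which implies the bound stated there.
\end{remark}

\section{Delay and sharpness}\label{sec:sharp}

Corollary~\ref{cor:time} allows the WFR flow to lag behind its components by a time of order $\log(k_0/\eps)$. We now show that the lag is real. The proofs of both theorems in this section are in Appendix~\ref{app:examples}.

\begin{theorem}[Two fast flows with a slow sum]\label{thm:slow}
For every $\eps>0$ there are a Gaussian target $\pi$ on $\real^2$ and a mixture $\mu_0$ of three non-degenerate Gaussians such that
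\[
k_\W(\eps)\le\eps,\qquad k_\FR(\eps)\le\eps,\qquad k(1/\eps)\ge1/\eps .
\]
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $0<r<t$, $\vartheta=(e^r-1)/(e^t-1)$ and $0<\delta<1$.
\begin{enumerate}[label=(\roman*)]
\item There are a Gaussian target on $\real$ and an initial distribution with $0<k_0<\infty$ such that
\[
k_\FR(r)\le\delta k_0\qquad\text{and}\qquad k(t)\ge(\vartheta-\delta)k_0.
\]
\item If $e^t\ge(t+2)e^r$, there are a target on $\real^2$, whose potential is smooth with bounded Hessian, and an initial distribution with $0<k_0<\infty$ such that
\[
k_\W(S(r))\le\delta k_0\qquad\text{and}\qquad k(t)\ge(\vartheta-\delta)k_0.
\]
\end{enumerate}
\end{theorem}

Thus $\vartheta$ cannot be lowered in Theorem~\ref{thm:main}(ii). Nor can $S(r)$ be increased for any $r>0$, as one sees by applying (ii) with a slightly larger $r$ and a large $t$. Fixing $r$, then taking $t$ large and $\delta$ small, also shows that both halves of Theorem~\ref{thm:main}(i) fail if the weight $e^u$ is replaced by $e^{\beta u}$ with $\beta>1$.

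All three constructions use the same mechanism. Among the components of a mixture, birth--death favours the one with the smallest \emph{accumulated} divergence $F$, even when another component is currently much closer to $\pi$.

\begin{lemma}[Selection in mixtures]\label{lem:mix}
Let $\mu_0=\sum_{i=1}^Np_i\nu_i$ with $p_i>0$, and let $F_i$ be the functional \eqref{eq:F} of the WFR flow started from $\nu_i$. Then
\begin{align}\label{eq:mix}
0\le\min_i\big\{F_i(t)+\log(1/p_i)\big\}-F(t)\le e^t\log N .
\end{align}
Moreover, for $t<t'$,
\begin{align}\label{eq:slope}
k(t')\le\frac{F(t')-F(t)}{e^{t'}-e^t}\le k(t).
\end{align}
Both statements also hold for the FR flow.
\end{lemma}

\begin{proof}
Let $g^i_t=U_t(\nu_i/\pi)$. By Lemma~\ref{lem:basic}(i), $\max_ip_i^{e^{-t}}g^i_t\le U_th_0\le\sum_ip_i^{e^{-t}}g^i_t$. Integrating and using \eqref{eq:F} gives \eqref{eq:mix}. The monotonicity of $k$ gives \eqref{eq:slope}. For the FR flow, replace $U_t$ by the map $g\mapsto g^{e^{-t}}$, which is also order preserving, subadditive and homogeneous of degree $e^{-t}$.
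\end{proof}

In Theorem~\ref{thm:slow}, most of $\mu_0$ lies far away in a stiff direction, and the W flow brings it back almost at once. During this short passage, birth--death transfers the mass to a second component which was negligible and which relaxes slowly. The FR flow alone would remove both components, because they are nearly singular. Diffusion smooths the second one before this can happen.

\section{Symmetrised KL and splitting schemes}\label{sec:jeffreys}

A small value of $\KL(\mu_t\|\pi)$ does not exclude that $\mu_t$ misses a region of small $\pi$-probability, whereas the symmetrised KL used in \cite{CP} penalises such omissions. We show next that the exponential time change also governs the discovery of such regions. The same estimate compares \eqref{eq:wfr} with splitting schemes, which can converge faster than the exact flow when the order and size of the steps are well chosen \cite{CPsplit}.

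\begin{theorem}\label{thm:jeffreys}
Let Assumption~\ref{ass} hold and suppose $R_0:=\log\int h_0^2\,d\pi<\infty$. Let $s\ge0$ and define $r$ by $S(r)=s$, so that $r\le\log(1+s)$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Exploration:} $\mu_r(B)\ge e^{-2R_0}\mu^\W_s(B)^4$ for every Borel set $B$.
\item \textbf{Symmetrised KL:} for all $t>r$,
\[
J(\mu_t,\pi)\le\frac{1+s}{e^t-1}\big(4\,\KL(\pi\|\mu_s^\W)+2R_0\big).
\]
\item \textbf{Splitting:} let $\rho$ be obtained from $\mu_0$ by finitely many exact W and FR steps, in any order, with total W time $s$ and total FR time $b$. Then for all $t>0$,
\[
k(t)\le\KL(\rho\|\pi)+\frac{4(1+s)e^b}{e^t-1}\,R_0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We assume that $\mu_0$ is regular; the passage to the limit is described at the end of Appendix~\ref{app:wellposed}. As in the proof of hypercontractivity \cite{Gross}, we differentiate an integral with a time-dependent exponent. For $u\in[0,r]$ let $\sigma$ be as in \eqref{eq:sigma}, and set
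\[
f_u=P_{\sigma(u)}h_0,\qquad g_u=U_uh_0,\qquad q(u)=\tfrac12e^{u-r},\qquad\Phi(u)=\int f_u^2\,g_u^{-q(u)}d\pi .
\]
Since $q'=q$, the reaction term cancels and $\partial_u(g^{-q})=-qg^{-q-1}\cL g$. With $z=\sigma'(u)$, integration by parts gives
\[
\Phi'=-\int f^2g^{-q}\Big[2z|\nabla\log f|^2-2(z+1)q\,\nabla\log f\cdot\nabla\log g+q(q+1)|\nabla\log g|^2\Big]d\pi .
\]
By \eqref{eq:z}, $(z+1)^2q^2=2zq\le2zq(q+1)$, so the bracket is non-negative. Also $\Phi(0)=\int h_0^{2-q(0)}d\pi\le e^{R_0}$, by Jensen's inequality and $R_0\ge0$. Therefore
\begin{align}\label{eq:renyi}
\int(P_sh_0)^2\,g_r^{-1/2}\,d\pi\le e^{R_0}.
\end{align}
Since $Z_r\le1$, two applications of Cauchy--Schwarz give $\mu_s^\W(B)^2\le e^{R_0}\int_Bg_r^{1/2}d\pi\le e^{R_0}\mu_r(B)^{1/2}$. This is (i).

Now let $\rho$ be any regular distribution. By \eqref{eq:renyi} and the Donsker--Varadhan inequality,
\[
\int\big(2\log P_sh_0-\tfrac12\log g_r\big)d\rho\le\KL(\rho\|\pi)+R_0.
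\]
Rearranging gives $\KL(\rho\|\mu_r)-\log Z_r+\KL(\rho\|\pi)\le4\,\KL(\rho\|\mu_s^\W)+2R_0$. By \eqref{eq:F} and $e^r\le1+s$,
\[
e^r\KL(\rho\|\mu_r)+F(r)\le(1+s)\big(4\,\KL(\rho\|\mu_s^\W)+2R_0\big).
\]
Apply Lemma~\ref{lem:three} to the WFR flow started from $\mu_r$, with the unit-speed W flow $\rho_u$ started from $\rho$ as comparator, and multiply by $e^r$. Combining with the last display, for $t\ge r$,
\begin{align}\label{eq:oracle}
e^t\KL(\rho_{t-r}\|\mu_t)+F(t)\le(1+s)\big(4\,\KL(\rho\|\mu_s^\W)+2R_0\big)+(e^t-e^r)\KL(\rho\|\pi).
\end{align}
Taking $\rho=\pi$ and using $F(t)\ge(e^t-1)k(t)$ proves (ii).

In (iii) we have $\rho=\gamma\pi/Z$ with $Z=\int\gamma\,d\pi$, where $\gamma$ results from applying to $h_0$ a sequence of maps $P_\tau$ and $y\mapsto y^{e^{-\tau}}$. These maps are order preserving, and $P_\tau(y^\theta)\le(P_\tau y)^\theta$ for $0<\theta\le1$. Reordering them gives
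\[
P_s\big(h_0^{e^{-b}}\big)\le\gamma\le(P_sh_0)^{e^{-b}}.
\]
The lower bound and Jensen's inequality give $\log Z\ge\log\int h_0^{e^{-b}-1}d\mu_0\ge-(1-e^{-b})k_0$. The upper bound then gives
\[
\KL(\rho\|\mu_s^\W)\le(1-e^b)\KL(\rho\|\pi)-e^b\log Z\le(e^b-1)k_0.
\]
Since $k_0\le R_0$, inequality \eqref{eq:oracle} proves (iii) for $t\ge r$. For $t<r$ its right-hand side is at least $k_0$, so it holds trivially.
\end{proof}

By (iii), if any splitting scheme reaches accuracy $\eps$, even one tuned with full knowledge of $\pi$ and $\mu_0$, then the exact flow reaches accuracy $2\eps$ by time $b+\log(1+4(1+s)R_0/\eps)$.

\section{Discussion}

Adding birth--death to a Langevin diffusion does not always help. It can lower the rate of convergence for Gaussians, and it can turn two fast flows into a slow one. The loss is at most logarithmic in the initial divergence, while the gain over a slow diffusion is at least exponential. Since Theorem~\ref{thm:main} uses only the value of the KL along the W flow, any convergence bound for the Langevin diffusion transfers to the WFR flow. This applies in particular to weakly log-concave and multimodal targets, which \cite{CP} lists as an open direction, although our rate is not claimed to be the best one within such a class.

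Some points remain open. For the W flow we have proved that $\vartheta$ is optimal only when $t\ge r+\log(t+2)$, and we do not claim that the constants in Theorem~\ref{thm:jeffreys} are optimal. Our examples in which the FR flow wins start from mixtures, and we do not know how large its advantage can be when $\pi$ and $\mu_0$ are both log-concave.

Finally, all results concern the exact flow and are measured in its own time. Lemma~\ref{lem:mix} shows that the flow can be driven by components of very small mass, which a finite particle system may not represent. The results therefore do not by themselves bound the cost of a particle algorithm.

\appendix

\section{Proof of Lemma \ref{lem:basic}}\label{app:wellposed}

\paragraph{Comparison.}
Let $g$ be a solution, $\bar g$ a supersolution, $w=g-\bar g$ and $y(t)=\int(w_t)_+d\pi$. Then $w$ is a mild solution of $\partial_tw=\cL w+\phi$ with $\phi\le\eta(g)-\eta(\bar g)$. We use Kato's inequality
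\[
y(t)-y(s)\le\int_s^t\int_{\{w_u>0\}}\phi_u\,d\pi\,du .
\]
To see it, take a smooth convex $j$ vanishing on $(-\infty,0]$, with $j'$ and $j''$ bounded. For $L^2$ data, integration by parts gives $\frac{d}{dt}\int j(w)d\pi\le\int j'(w)\phi\,d\pi$. The integrated inequality extends to $L^1$ data by density, and we let $j'\uparrow\mathbf 1_{(0,\infty)}$.

The function $\eta$ is concave with $\eta(0)=0$, hence subadditive. Thus $\phi\le\eta(w)$ on $\{w>0\}$, and Jensen's inequality gives $y(t)-y(s)\le\int_s^t\eta(y(u))du$. Comparing with the solutions $(y(0)+\eps)^{e^{-t}}$ of $\dot y=\eta(y)$ and letting $\eps\downarrow0$,
\begin{align}\label{eq:L1}
\|(g_t-\bar g_t)_+\|_{L^1(\pi)}\le\|(g_0-\bar g_0)_+\|_{L^1(\pi)}^{e^{-t}} .
\end{align}
This gives comparison, uniqueness and order preservation. A sum of two solutions is a supersolution, which gives subadditivity. Homogeneity follows by substituting $c^{e^{-t}}g_t$ into \eqref{eq:g}.

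\paragraph{Regular data.}
Suppose $1/C\le g_0\le C$ with $C\ge1$. Since $\eta(1/C)\ge0\ge\eta(C)$ and $\eta$ is Lipschitz on $[1/C,C]$, the standard $L^2$ theory of semilinear equations gives a global solution with values in $[1/C,C]$. It is continuous in $L^2(\pi)$, locally absolutely continuous for $t>0$, and lies in the domain of $\cL$ for almost every $t$. Its gradient is square integrable on bounded time intervals. This justifies all differentiations and integrations by parts performed for regular data.

For $g_0=h_0$ we have $Z_t'=\int\eta(g_t)d\pi=-Z_t(k(t)+\log Z_t)$, which is \eqref{eq:F}. Consequently $h=g/Z$ satisfies $\partial_th=\cL h-h\log h+kh$, which is \eqref{eq:wfr}. Conversely, multiplying a solution $h$ of this equation by the $Z_t$ defined by \eqref{eq:F} gives a solution of \eqref{eq:g}. Finally, $k'=-\cI(\mu_t\|\pi)-\mathrm{Var}_{\mu_t}(\log h)\le0$. Deleting $\cL$ or $\eta$ gives the statements for the FR and W flows.

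\paragraph{General data.}
Let $g_0^n=c_n\min\{\max\{g_0,1/n\},N_n\}$ with $N_n\to\infty$ and $c_n\to1$. When $g_0=h_0$, take $c_n$ to be the normalising constant. For large $n$ we have $g^n_0\le G_0:=2\max\{g_0,1\}$. The function $G_t=P_tG_0\ge1$ is a supersolution, and $\int G_t\log G_t\,d\pi\le\int G_0\log G_0\,d\pi<\infty$. Hence $g^n_t\le G_t$ and $|\eta(g_t^n)|\le1+G_t\log G_t$.

By \eqref{eq:L1}, $g^n$ converges in $L^1(\pi)$, locally uniformly in time, to some $g$. By dominated convergence $\eta(g^n)\to\eta(g)$ in $L^1$, both at each time and on bounded time intervals. So $g$ is a solution. When $g_0=h_0$, identity \eqref{eq:F} gives $Z_t^n\ge e^{-k_0^n}$, so $Z_t>0$ and
\[
k^n(t)=-\frac1{Z_t^n}\int\eta(g^n_t)\,d\pi-\log Z_t^n\longrightarrow k(t).
\]
The same argument applies to the W flow, which is dominated by $G_t$, and to the unnormalised FR flow, which is dominated by $G_0$. This proves (iii), and (ii) follows in the limit. \qed

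\paragraph{The limit in Theorem~\ref{thm:jeffreys}.}
Along this approximation $R_0^n\to R_0$, so part (i) passes to the limit. The unnormalised output of a splitting scheme converges in $L^1(\pi)$ and is dominated by $G_s$. Its KL therefore converges, and part (iii) passes to the limit. For part (ii), monotone convergence shows that for fixed $n$,
\[
\lim_{N\to\infty}\int-\log P_s\big(\min\{\max\{h_0,1/n\},N\}\big)d\pi\le\KL(\pi\|\mu_s^\W).
\]
We can thus choose $N_n$ so that $\limsup_n\KL(\pi\|\mu_s^{\W,n})\le\KL(\pi\|\mu_s^\W)$, and conclude by the lower semicontinuity of $J$.

\section{Delay and sharpness}\label{app:examples}

Throughout this appendix times are fixed and $n\to\infty$. We use the standard bounds
\begin{align}\label{eq:klmix}
0\le\sum_{i=1}^Np_i\KL(\nu_i\|\pi)-\KL\Big(\sum_{i=1}^Np_i\nu_i\,\Big\|\,\pi\Big)\le\log N .
\end{align}

\subsection{Gaussian estimates}

Consider one standardised coordinate with speed $\lambda$, started from $\cN(M,v)$ with $0<v\le1$. By \eqref{eq:gauss}, the mean and variance at time $u$ are
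\begin{align}\label{eq:1d}
m_u=\frac{Me^{-(\lambda+1)u}}{A_u},\qquad v_u=1-\frac{(1-v)e^{-(2\lambda+1)u}}{A_u},\qquad A_u=1-(1-v)\frac{1-e^{-(2\lambda+1)u}}{2\lambda+1}\in(0,1],
\end{align}
and $k(u)=\frac12m_u^2+\frac12(v_u-1-\log v_u)$. Setting $\lambda=0$ gives the FR flow. For $\lambda>0$, since $v_u$ is increasing in $v$,
\[
1\ge v_u\ge\frac{2\lambda(1-e^{-(2\lambda+1)u})}{2\lambda+e^{-(2\lambda+1)u}}\ge\frac{2\lambda}{2\lambda+1}(1-e^{-u}).
\]
As $\log(1-e^{-u})$ is integrable at $0$, there is a constant $C_t$, independent of $M$, $v$ and $\lambda$, such that
\begin{align}\label{eq:Fgauss}
0\le F(t)-\frac12\int_0^te^um_u^2\,du\le C_t\log(2+1/\lambda).
\end{align}
If $\lambda\to0$ and $v\to0$, then $A_u\to e^{-u}$ and $m_u/M\to1$ uniformly on $[0,t]$. Hence, for $a>0$,
\begin{align}\label{eq:frozen}
\lambda=1/n,\quad v\le1/n,\quad M=\sqrt{2an}\qquad\Longrightarrow\qquad F(t)=an(e^t-1)+o(n).
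\end{align}

\subsection{Proof of Theorem \ref{thm:slow}}

Take speeds $(\lambda_1,\lambda_2)=(1,n)$ and, for $0<v\le1$, the components
\[
\nu_1=\cN(0,1)\otimes\cN(n^2,v),\qquad\nu_2=\cN(\sqrt n,1)\otimes\cN(0,v),\qquad\nu_3=\pi,
\]
with weights $p_2=n^{-2}$, $p_3=e^{-n}$ and $p_1=1-p_2-p_3$. The W flow is linear, so \eqref{eq:klmix} gives, uniformly in $v$,
\[
k_\W(\eps)\le\tfrac12n^4e^{-2n\eps}+\tfrac1{2n}-\tfrac12\log(1-e^{-2n\eps})\longrightarrow0 .
\]

By \eqref{eq:gauss}, the WFR flow started from each $\nu_i$ remains a product. For fixed $t>0$, \eqref{eq:1d} and \eqref{eq:Fgauss} give, uniformly in $v$,
\[
F_1(t)\ge\frac{n^4}{2}\cdot\frac{1-e^{-(2n+1)t}}{2n+1},\qquad F_2(t)=\frac n6(1-e^{-3t})+O(1),\qquad F_3(t)+\log\frac1{p_3}=n .
\]
Hence $F(t)=\frac n6(1-e^{-3t})+O(\log n)$ by \eqref{eq:mix}. Applying \eqref{eq:slope} with $t=1/\eps$ and $t'=t+1$ shows that $k(1/\eps)\to\infty$, uniformly in $v$. Fix $n$ such that $k_\W(\eps)\le\eps$ and $k(1/\eps)\ge1/\eps$ for all $v$.

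Now let $v\to0$. Then $h_0\to p_3$ almost everywhere. Since $\int h_0\,d\pi=1$ and $\theta=e^{-\eps}<1$, the functions $h_0^\theta$ and $\eta(h_0^\theta)$ are uniformly integrable. Their integrals converge to $p_3^\theta$ and $\eta(p_3^\theta)$, so $k_\FR(\eps)\to0$. A small enough $v$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:sharp}(i)}

Choose $0<r'<r$ and $t'>t$ such that
\begin{align}\label{eq:a}
a:=\frac{e^{r'}-1}{e^{t'}-1}>\vartheta-\delta ,
\end{align}
and note that $a<1$. Take one coordinate with speed $1/n$ and the components
\[
\nu_1=\cN(\sqrt{2n},1/n),\qquad\nu_2=\cN(\sqrt{2an},e^{-n^2}),\qquad\nu_3=\pi,
\]
with weights $p_2=n^{-2}$, $p_3=\exp(-n(e^{r'}-1))$ and $p_1=1-p_2-p_3$. By \eqref{eq:klmix}, $k_0=n+o(n)$.

For the WFR flow, \eqref{eq:mix} and \eqref{eq:frozen} give, for $u\le t'$,
\[
F(u)/n\longrightarrow\min\{e^u-1,\ a(e^u-1),\ e^{r'}-1\}=a(e^u-1).
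\]
Thus $k(t)\ge an-o(n)$ by \eqref{eq:slope}.

For the FR flow, use \eqref{eq:1d} with $\lambda=0$. The mean of the first component gives $F_1^\FR(u)\ge n(e^u-1)-o(n)$. The variance of the second is at most $e^{u-n^2}$, so $F_2^\FR(u)/n\to\infty$ for $u>0$. By \eqref{eq:mix}, $F^\FR(u)/n\to e^{r'}-1$ for every $u\ge r'$. Applying \eqref{eq:slope} on $[r',r]$ gives $k_\FR(r)=o(n)$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}(ii)}

We first construct a one-dimensional potential for which the time change \eqref{eq:sigma} cannot be improved. The lower bound uses an exponential supersolution, as in the Hamilton--Jacobi approach to reaction--diffusion equations with small noise \cite{ES}.

\begin{lemma}[An extremal potential]\label{lem:extremal}
Let $r,t>0$ satisfy $e^t\ge(t+2)e^r$, and let $s>S(r)$ and $0<\delta<1$. There are targets $\pi_n$ on $\real$, whose potentials are smooth with bounded second derivative, and initial distributions $\rho_n$ for which
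\[
k_0=n+o(n),\qquad k_\W(s)\le\delta n+o(n),\qquad F(t)\ge(e^r-1)n-o(n).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the potential.}
Let $\ell(z)=\log\frac{(z+1)^2}{4z}$ for $z\ge1$, which is the inverse function of $S'$, and let $z_0=S'(r)$. The substitution $u=\ell(z)$ gives $S(r)=\int_1^{z_0}\frac{z-1}{z+1}dz$. For $v\in[0,1]$ set
\[
z=z(v)=\max\{z_0v,1\},\qquad\omega(v)=z_0\,\frac{z-1}{z+1}.
\]
The function $\omega$ is continuous, vanishes near $0$, and satisfies $\int_0^1\omega\,dv=S(r)<s$. We can therefore choose a smooth $\psi$ on $[0,\infty)$, positive on $(0,\infty)$ and equal to $v$ near $0$ and near $\infty$, such that
\begin{align}\label{eq:psi}
\psi\,\omega\le1\ \text{ on }[0,1],\qquad\int_\delta^1\frac{dv}{\psi(v)}<s .
\end{align}
Define the even function $V\ge0$ by $|y|=\int_0^{V(y)}\psi(v)^{-1/2}dv$. Then $V(y)=y^2/4$ near $0$, so $V$ is smooth. Moreover $(V')^2=\psi(V)$, and $V''=\psi'(V)/2$ is bounded.

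Let $\pi_n(x)\propto\exp(-nV(x/\sqrt n))$. We work in the coordinate $y=x/\sqrt n$, in which $\pi_n\propto e^{-nV}$ and $\cL=n^{-1}\partial_y^2-V'\partial_y$. Let $\rho_n$ be $\pi_n$ conditioned on $\{V\ge1\}$. Laplace's method gives
\[
\int e^{-nV}dy=e^{o(n)},\qquad\pi_n(V\ge1)=e^{-n+o(n)},\qquad\sup\rho_n=e^{o(n)}.
\]
In particular, $k_0=n+o(n)$.

\emph{Step 2: the W flow.}
This is the law of the solution of $dY=-V'(Y)du+\sqrt{2/n}\,dB$ with $Y_0\sim\rho_n$. By the maximum principle its density at time $s$ is at most $e^{s\|V''\|_\infty}\sup\rho_n=e^{o(n)}$. Hence $k_\W(s)\le n\,\mathbb EV(Y_s)+o(n)$. Now $|Y_0|$ converges in $L^2$ to the positive root of $V=1$, and $V'$ is Lipschitz. By Gr\"onwall's lemma, $\mathbb EV(Y_s)$ converges to the value at time $s$ of the solution of $\dot v=-\psi(v)$ started from $1$. This value is at most $\delta$ by \eqref{eq:psi}.

\emph{Step 3: an elementary inequality.}
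For $v\in[0,1]$ and $z=z(v)$, put
\[
\tau(v)=r-\ell(z)-\frac{2z}{z+1}\in(-2,r-1].
\]
Since $(z\ell(z)+z)'=\ell(z)+\frac{2z}{z+1}$, we have $\int_0^1(r-\tau)dv=z_0^{-1}[1+(z_0r+z_0-1)]=r+1$. Thus $\int_0^1\tau\,dv=-1$. We claim that
\begin{align}\label{eq:key}
\psi(v)\big(e^{r-\tau(v)-\xi}\,\xi^2-\xi\big)\le v\qquad\text{for all }\xi\ge0\text{ and }v\in[0,1].
\end{align}
Write $\xi=\xi_0\zeta$ with $\xi_0=\frac{2z}{z+1}\in[1,2)$, and note that $z(2-\xi_0)=\xi_0$. Using $\zeta e^{1-\zeta}\le1$ and the concavity of $\zeta^{2-\xi_0}$,
\[
e^{r-\tau-\xi}\xi^2=z\,\zeta^{2-\xi_0}\big(\zeta e^{1-\zeta}\big)^{\xi_0}\le z\big(1+(2-\xi_0)(\zeta-1)\big)=z+\xi-\xi_0 .
\]
Since $z-\xi_0=z\frac{z-1}{z+1}=v\,\omega(v)$, the claim follows from \eqref{eq:psi}.

\emph{Step 4: a supersolution.}
Fix $\eps>0$. Choose a smooth $\tilde\tau$ on $[0,\infty)$ with $\tilde\tau\ge\tau$ on $[0,1]$, $\tilde\tau=t$ on $[1,\infty)$ and $\int_0^1\tilde\tau\,dv\le-1+\eps$. Choose a smooth $\chi$ with $0\le\chi'\le1$ and $(\xi-\eps)_+\le\chi(\xi)\le\xi_+$. For $0\le u\le t$ and $v\ge0$ define
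\[
\Psi(u,v)=1+\eps+e^r\Big[u-\int_v^1\chi\big(u-\tilde\tau(v')\big)\,dv'\Big].
\]
Then $\partial_u\Psi\ge e^r\min\{v,1\}$, and $\partial_v\Psi=e^r\xi$ with $\xi=\chi(u-\tilde\tau(v))\ge0$. If $\xi>0$, then $v<1$ and $u\ge\tau(v)+\xi$, so \eqref{eq:key} gives
\begin{align}\label{eq:HJ}
\partial_u\Psi\ge\psi(v)\big(e^{-u}(\partial_v\Psi)^2-\partial_v\Psi\big).
\end{align}
If $\xi=0$, then \eqref{eq:HJ} is trivial.

The function $w(u,y)=\Psi(u,V(y))$ is smooth and does not depend on $y$ on $\{V\ge1\}$. Hence $|\partial_y^2w|\le C$ for a constant $C$ independent of $n$. For $\bar g_u=\exp(e^{-u}(nw+Cu))$, using $(V')^2=\psi(V)$ and \eqref{eq:HJ},
\[
\partial_u\bar g-\cL\bar g-\eta(\bar g)=e^{-u}\bar g\,\Big[n\big(\partial_u\Psi+\psi\,\partial_v\Psi-e^{-u}\psi\,(\partial_v\Psi)^2\big)+C-\partial_y^2w\Big]\ge0 .
\]
On $\{V\ge1\}$ we have $\bar g_0=e^{n(1+\eps)}\ge h_0$ for large $n$, and $h_0=0$ elsewhere. By Lemma~\ref{lem:basic}(i), $Z_t\le\int\bar g_t\,d\pi_n$.

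\emph{Step 5: conclusion.}
Since $\chi(\xi)\ge\xi-\eps$,
\[
\Psi(t,0)\le1+\eps+e^r\Big(\int_0^1\tilde\tau\,dv+\eps\Big)\le1-e^r+3\eps e^r .
\]
Also $\partial_v\Psi(t,v)\le e^r(t+2)\le e^t$, and this derivative vanishes for $v\ge1$. Thus $\Psi(t,v)\le\Psi(t,0)+e^t\min\{v,1\}$. As $\int e^{n\min\{V,1\}}d\pi_n=e^{o(n)}$, we obtain $\log Z_t\le ne^{-t}\Psi(t,0)+o(n)$. By \eqref{eq:F}, $\liminf_nF(t)/n\ge e^r-1-3\eps e^r$. The pair $(\pi_n,\rho_n)$ does not depend on $\eps$, so we may let $\eps\to0$.
\end{proof}

To prove Theorem~\ref{thm:sharp}(ii), choose $r'$, $t'$ and $a$ as in \eqref{eq:a}. Since $e^t/(t+2)$ is increasing, $e^{t'}\ge(t'+2)e^{r'}$. Let $(\pi_n,\rho_n)$ be given by Lemma~\ref{lem:extremal} with parameters $r'$, $t'$, $s=S(r)$ and $\delta/2$. Add a standardised Gaussian coordinate with speed $1/n$, and set
\[
\pi=\pi_n\otimes\cN(0,1),\qquad\nu_1=\rho_n\otimes\cN(0,1),\qquad\nu_2=\pi_n\otimes\cN(\sqrt{2an},1/n),\qquad\mu_0=\Big(1-\frac1n\Big)\nu_1+\frac1n\nu_2 .
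\]
Each $\nu_i/\pi$ depends on one coordinate only, so the flows started from $\nu_i$ are one-dimensional. Since $\KL(\nu_2\|\pi)=O(n)$, inequality \eqref{eq:klmix} gives $k_0=n+o(n)$ and $k_\W(S(r))\le\delta n/2+o(n)$. By \eqref{eq:mix}, \eqref{eq:frozen} and Lemma~\ref{lem:extremal},
\begin{align*}
F(t)&\le an(e^t-1)+o(n),\\
F(t')&\ge n\min\{e^{r'}-1,\ a(e^{t'}-1)\}-o(n)=an(e^{t'}-1)-o(n).
\end{align*}
Hence $k(t)\ge an-o(n)$ by \eqref{eq:slope}. As $a>\vartheta-\delta$, any large enough $n$ gives the result. \qed

\end{document}
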